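# On Minimax Rates for Non-convex RKDE Iterates

Claude

*Autonomous unpublished manuscript*

## 1 The Problem

**Definition 1.** The *population iterates* of a bounded pdf $f$ on $\mathbb R^d$ are $R^0(f)=f$ and
$$R^{m+1}(f)=\frac{f\,\big(2R^m(f)-\|R^m(f)\|_2^2\big)^+}{\int f\,\big(2R^m(f)-\|R^m(f)\|_2^2\big)^+}.$$

These are the limits proposed in [1] for the reweighting algorithm of a robust kernel density estimator (RKDE) with a non-convex loss. Theorem 1 of [1] asserts that, for each fixed $m$, the output of $m$ steps converges in probability to $R^m(f)$. It gives no rate, and it allows neither growing $m$ nor outliers. We ask how far any estimator can go in these three directions.

Suppose $f$ ranges over a large enough ball of $\beta$-Hölder densities supported in the unit cube, and each of $n$ observations is an outlier with probability $\varepsilon$. We show that the minimax $L^1$ risk for estimating $R^m(f)$ has order
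$$\min\Big\{1,\ 2^{(1+\gamma)m}\,n^{-\frac{\beta}{2\beta+d}}+2^{(1+2\gamma)m}\,\varepsilon\Big\},\qquad \gamma=\frac{d}{2\min(\beta,2)+d},$$
with constants independent of $n$, $m$ and $\varepsilon$. This holds for all $\beta>0$ when $\varepsilon=0$, and for all $\varepsilon\le 1/2$ when $\beta\le 2+d/2$.

For clean data and $\beta\le2$, each reweighting step therefore multiplies the required sample size by $4^{1+d/\beta}$. For Lipschitz densities on the line this factor is 16.

The RKDE and its algorithm are due to Kim and Scott [4]. Its $L^1$ consistency for a class of losses was proved in [8]. The case $m=0$ of our rate is the known rate for density estimation under contamination [2, 7]. We know of no earlier minimax bound for $m\ge1$. We use the definitions of [1] but none of its results.

## 2 Basics

Write $|A|$ for Lebesgue measure, $\chi_A$ for an indicator, and $Q=[0,1]^d$. Fix $\beta>0$ and put $l=\lceil\beta\rceil-1$. For functions on $\mathbb R^d$ let
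$$\|g\|_{C^\beta}=\max_{|k|\le l}\|\partial^kg\|_\infty+\max_{|k|=l}\sup_{x\ne x'}\frac{|\partial^kg(x)-\partial^kg(x')|}{\|x-x'\|^{\beta-l}}.$$
Let $\mathcal F$ be the convex set of pdfs that vanish outside $Q$ and satisfy $\|f\|_{C^\beta}\le L$. We assume throughout that $L\ge L_0(d,\beta)$, a constant specified in Section 5. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $d,\beta,L$. Set
$$\alpha=\min(\beta,2),\qquad \kappa=\frac d\alpha,\qquad \gamma=\frac{\kappa}{2+\kappa},\qquad \nu=\frac{(2\beta-4-d)^+}{4+d}.$$
Then $(1-\gamma)(2+\kappa)=2$ and $(1-\gamma)(1+\kappa)=1+\gamma$.

The observations $X_1,\dots,X_n$ are iid from $(1-\varepsilon)f+\varepsilon G$, where $G$ is an arbitrary distribution. The minimax risk is
$$\mathcal M(n,m,\varepsilon)=\inf_{\hat g}\ \sup_{f\in\mathcal F,\,G}\ \mathbb E\,\|\hat g-R^m(f)\|_1 .$$
We measure perturbations of $f$ by
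$$\|\eta\|_{(m)}=\inf\big\{2^{\gamma m}\|\eta_1\|_{L^1(Q)}+\|\eta_2\|_{L^2(Q)}:\ \eta=\eta_1+\eta_2\text{ on }Q\big\}.$$

It is easier to work with unnormalized iterates. If $u$ is a positive multiple of $f$, define
$$v_0=u,\qquad v_{j+1}=u\,(v_j-\theta_j)^+,\qquad a_j=\|v_j\|_1,\quad b_j=\|v_j\|_2^2,\quad \theta_j=\frac{b_j}{2a_j}.\tag{1}$$
Since $\theta_j\le\|v_j\|_\infty/2$, no $v_j$ is identically zero. Induction shows that $R^j(f)=v_j/a_j$, and that all these quantities depend continuously on $u$ in the supremum norm.

Unless stated otherwise, we take $u=f/\|f\|_\infty$. Note that $1\le\|f\|_\infty\le L$. We have $v_j=P_j(u)$, where
$$P_0(y)=y,\qquad P_{j+1}(y)=y\,(P_j(y)-\theta_j)^+ .$$
Each $P_j$ is nonnegative, nondecreasing and convex on $[0,1]$. Put $h_j=P_j(1)=\max v_j$ and $H_j=h_0+\dots+h_j$. Then $h_0=1$ and $h_{j+1}=h_j-\theta_j$. For $0\le y\le y'\le1$, induction gives
$$P_j(y')-P_j(y)\le H_j\,(y'-y),\tag{2}$$
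$$P_j(y')-P_j(y)\ge y^j\,(y'-y)\quad\text{if }P_j(y)>0.\tag{3}$$
Finally, define
$$S_0=Q,\quad S_{j+1}=\{v_j\ge\theta_j\},\qquad W_{-1}=2,\quad W_j=\frac{a_j}{\theta_j}=\frac{2a_j^2}{b_j}.$$
The sets satisfy $S_{j+1}\subset\{v_j>0\}\subset S_j$.

## 3 Main Results

**Theorem 1.** *For all $n\ge1$, $m\ge0$ and $\varepsilon\in[0,1/2]$,*
$$\mathcal M(n,m,\varepsilon)\le C\min\Big\{1,\ 2^{(1+\gamma)m}n^{-\frac\beta{2\beta+d}}+2^{(1+2\gamma)m}\varepsilon\Big\},$$
*and this bound is achieved without knowledge of $\varepsilon$. The reverse inequality, with $c$ in place of $C$, holds if $\beta\le2+d/2$. It also holds for every $\beta$ if $\varepsilon\le4^{-m(\beta+d)/(d+4)}$.*

The lower bound carries over to $L^2$ loss, since estimators may be restricted to $Q$. The two exponential factors are the Lipschitz constants of $R^m$.

**Theorem 2.** *For every $\beta>0$ and uniformly in $m\ge0$, with suprema over distinct $f,f'\in\mathcal F$,*
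$$\sup\frac{\|R^m(f)-R^m(f')\|_1}{\|f-f'\|_2}\asymp2^{(1+\gamma)m},\qquad \sup\frac{\|R^m(f)-R^m(f')\|_1}{\|f-f'\|_1}\asymp2^{(1+2\gamma)m}.$$

Both theorems follow from the next three lemmas, which are proved in Appendix A.

**Lemma 1.** *For all $f,f'\in\mathcal F$ and $m\ge0$,*
$$\|R^m(f)-R^m(f')\|_1\le C\,2^{(1+\gamma)m}\|f-f'\|_{(m)}.$$

**Lemma 2.** *There is a constant $c_0>0$ with the following property. If $0<\sigma^\beta\le c_02^{-(1+\gamma)m}$, there are $N\ge c\sigma^{-d}$ disjoint cubes $Q_k\subset Q$ of side $\sigma$, and densities $f_\delta\in\mathcal F$ indexed by $\delta\in\{-1,1\}^N$, such that:*

1. *$f_\delta=f_{\delta'}$ outside the cubes with $\delta_k\neq\delta'_k$;*
2. *on every cube, $f_\delta\ge c$ and $|f_\delta-f_{\delta'}|\le C\sigma^\beta$;*
3. *if $\delta_k\ne\delta_k'$, then $\int_{Q_k}|R^m(f_\delta)-R^m(f_{\delta'})|\ge c\,2^{(1+\gamma)m}\sigma^{\beta+d}$.*

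**Lemma 3.** *There is a constant $c_*>0$ such that, for all $m\ge 0$ and $0<\Delta\le c_*2^{-\nu m}$, some $f,f'\in\mathcal F$ satisfy $\|R^m(f)-R^m(f')\|_1\ge c\Delta$ and*
$$\|f-f'\|_1\le C2^{-(1+2\gamma)m}\Delta,\qquad \|f-f'\|_2\le C2^{-(1+\gamma)m}\Delta .$$

*Proof of Theorem 1.* We begin with the upper bound. Let $K$ be bounded and compactly supported, with integral one and vanishing moments of orders $1,\dots,l$. Let $\tilde f$ be the kernel estimator with kernel $K$ and bandwidth $\sigma=n^{-1/(2\beta+d)}$.

Couple the data with an iid sample $Y_i\sim f$ so that $\mathbb P(X_i\ne Y_i)\le\varepsilon$. Let $\tilde f_Y$ be the same estimator computed from the $Y_i$. Then $\mathbb E\|\tilde f-\tilde f_Y\|_1\le2\varepsilon\|K\|_1$. The bias of $\tilde f_Y$ is at most $C\sigma^\beta$, and its integrated variance is at most $\|K\|_2^2/(n\sigma^d)$. Hence
$$\mathbb E\|\tilde f-f\|_{(m)}\le C\big(n^{-\beta/(2\beta+d)}+2^{\gamma m}\varepsilon\big).$$
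In a fixed dense sequence of $\mathcal F$, let $\hat f$ be the first element whose $\|\cdot\|_{(m)}$-distance to $\tilde f$ is within $1/n$ of the infimum. Then $\|\hat f-f\|_{(m)}\le2\|\tilde f-f\|_{(m)}+1/n$. By Lemma 1, the estimator $R^m(\hat f)$ achieves the bound, since its loss is also at most 2.

For the first term of the lower bound we use Assouad's argument [6], with $G=f$. Apply Lemma 2 with
$$\sigma^\beta=c\min\{n^{-\beta/(2\beta+d)},\,2^{-(1+\gamma)m}\}.$$
Suppose $\delta,\delta'$ differ only in coordinate $k$. The two laws of the sample have Kullback–Leibler divergence at most $Cn\sigma^{2\beta+d}$. For small $c$, their total variation distance is thus at most $1/2$. The two expected $L^1(Q_k)$ errors of any estimator then sum to at least half the integral in part 3 of the lemma. Averaging over $\delta$ and summing over $k$ gives
$$\mathcal M\ge c\min\{1,\,2^{(1+\gamma)m}n^{-\beta/(2\beta+d)}\}.\tag{4}$$

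For the second term we use the indistinguishability argument of [3]. If $\|f-f'\|_1\le\varepsilon$, then $(1-\varepsilon)\max(f,f')$ has mass at most one. Any probability measure above it is an $\varepsilon$-contamination of both $f$ and $f'$. Thus $\mathcal M\ge\frac12\|R^m(f)-R^m(f')\|_1$, and Lemma 3 gives
$$\mathcal M\ge c\min\{2^{-\nu m},\,2^{(1+2\gamma)m}\varepsilon\}.\tag{5}$$
If $\beta\le2+d/2$, then $\nu=0$. Otherwise $1+2\gamma+\nu=2(\beta+d)/(d+4)$, so the condition on $\varepsilon$ makes the second entry in (5) the smaller one. In both cases (4) and (5) prove the claim. □

*Proof of Theorem 2.* Lemma 1 gives the upper bounds, since $\|\eta\|_{(m)}\le\min\{\|\eta\|_2,2^{\gamma m}\|\eta\|_1\}$. Lemma 3 gives the lower bounds. □

Setting $\varepsilon=0$ in Theorem 1 yields the following.

**Corollary 1.** *From clean data, $R^{m_n}(f)$ can be estimated with $L^1$ risk tending to zero uniformly over $\mathcal F$ if and only if*
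$$\frac{\beta}{(1+\gamma)(2\beta+d)}\log_2n-m_n\to\infty .$$
*For $\beta\le2$, the coefficient of $\log_2 n$ is $\beta/(2\beta+2d)$.*

The upper bound under contamination needs an estimator other than that of [1]. Let $k_\sigma$ be the Gaussian kernel, with RKHS $\mathcal H_\sigma$ and feature map $\Phi_\sigma$. The algorithm of [1] starts at $\bar f_{\sigma,n}=\frac1n\sum_i\Phi_\sigma(X_i)$. Its step $R_{\sigma,n}$ replaces $g$ by the average of the $\Phi_\sigma(X_i)$ with weights proportional to $(2g(X_i)-\|g\|_{\mathcal H_\sigma}^2)^+$.

**Proposition 1.** *Fix $f\in\mathcal F$ and $\varepsilon\in(0,1/2]$, and let $G$ be a point mass at $x'\notin Q$. If $n\to\infty$ and $\sigma\to0$, then with probability tending to one, $R_{\sigma,n}^m(\bar f_{\sigma,n})=\Phi_\sigma(x')$ for all $m\ge1$.*

For fixed $m\geq 1$ its $L^1$ error therefore tends to 2, whereas the limiting minimax risk is $O(\varepsilon)$.

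Two questions remain open here. We do not decide whether the algorithm of [1] attains the minimax rate on clean data. We also do not close the gap between the upper bound and (4)–(5) when both $\beta>2+d/2$ and $\varepsilon>4^{-m(\beta+d)/(d+4)}$.

## 4 Auxiliary Results

The first lemma holds for all of $\mathcal F$, with no assumption on modes or level sets.

**Lemma 4.** *There are constants $\rho\in(0,1)$ and $c_1>0$ such that, for all $f\in\mathcal F$ and $j\ge0$:*

1. *$1-u\le h_j$ on $S_j$, $\;h_j\le C\rho^j$, and $H_j\le C$;*
2. *$b_j\ge ch_j^{2+\kappa}$ and $b_j\ge c4^{-j}$;*
3. *$h_j\le C2^{\gamma j}\sqrt{b_j}$ and $a_j\ge c2^{-(1+\gamma)j}$;*
4. *$W_j\le W_{j-1}$ and $|S_j|\le(1-c_1\sqrt{W_j})\,W_{j-1}$.*

*Proof of Lemma 4.* On $S_{j+1}$ we have $v_{j+1}\le v_j-\theta_j$, so $h_{j+1}-v_{j+1}\ge h_j-v_j$. By induction, $h_j-v_j\ge1-u$ on $S_j$.

Let $x^*$ maximize $u$. Then $1-u(x)\le C\|x-x^*\|^\alpha$, where for $\beta>1$ we use $\nabla u(x^*)=0$. By (2), $v_j\ge h_j/2$ on a ball of radius $c(h_j/H_j)^{1/\alpha}$. Thus
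$$a_j\ge ch_j^{1+\kappa}H_j^{-\kappa},\qquad b_j\ge ch_j^{2+\kappa}H_j^{-\kappa}.\tag{6}$$
Integrating the pointwise inequality $v_{j+1}^2+2\theta_jv_{j+1}\le v_j^2$ gives
$$\frac{b_{j+1}}{b_j}+\frac{a_{j+1}}{a_j}\le1.$$
This is an analogue of Radzik's inequality for Newton's method [5]. It implies $a_jb_j\le4^{-j}$. Together with (6) and $H_j\le j+1$, it gives
$$h_j^{3+2\kappa}\le C(j+1)^{2\kappa}4^{-j}.$$
Part 1 follows, and then (6) gives the first claim of part 2.

By Cauchy–Schwarz,
$$\|(v_j-\theta_j)^+\|_2\sqrt{b_j}\ge\int(v_j-\theta_j)v_j=b_j/2 .$$
Since $u\ge1-h_{j+1}$ on $S_{j+1}$, we get $b_{j+1}\ge(1-h_{j+1})^2b_j/4$. Now $b_0\ge a_0^2$ and $a_0\ge1/L$, so $h_{j+1}\le1-\theta_0\le1-1/(2L)$. With part 1 this gives $\prod_{j\ge1}(1-h_j)\ge c$. Hence $b_j\ge c4^{-j}$, and also $b_{j+1}\ge cb_j$.

Part 3 follows from $h_j\le Cb_j^{(1-\gamma)/2}$, $b_j\ge c4^{-j}$ and $a_j\ge b_j/h_j$.

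For part 4, note first that $W_0\le2$. On $\{v_j>0\}$ write $v_{j+1}=\phi v_j$, where $\phi=u(1-\theta_j/v_j)^+$. Both $\phi$ and $v_j$ are nondecreasing functions of $u$. Taking expectations under the density $v_j/a_j$, Chebyshev's association inequality and Jensen's inequality give
$$\frac{b_{j+1}}{a_j}=\mathbb E[v_j\phi^2]\ge\mathbb E[v_j]\,(\mathbb E\phi)^2=\frac{b_j}{a_j}\Big(\frac{a_{j+1}}{a_j}\Big)^2 .$$
This says that $W_{j+1}\le W_j$.

Finally, $v_j-v_{j+1}\ge\theta_j\chi_{S_{j+1}}$, so $|S_{j+1}|\le(1-a_{j+1}/a_j)W_j$. Moreover,
$$\Big(\frac{a_{j+1}}{a_j}\Big)^2=\frac{W_{j+1}b_{j+1}}{W_jb_j}\ge cW_{j+1}.$$
This proves the bound on $|S_j|$ for $j\ge1$. It holds for $j=0$ if we take $c_1\le1/4$. □

We next differentiate the recursion. Let $u=f/\|f\|_\infty$ with $f\in\mathcal F$. Let $\eta$ be continuous and supported in $Q$, with $u+t\eta\ge0$ for small $t>0$. A dot denotes the right derivative at $t=0$ when (1) is run with $u+t\eta$ in place of $u$.

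These derivatives exist by induction on $j$. Indeed, the difference quotients of $v_j$ are uniformly bounded and converge pointwise, so dominated convergence gives
$$\dot\theta_j=\frac1{a_j}\int(v_j-\theta_j)\dot v_j,\qquad \dot v_{j+1}=\eta\,(v_j-\theta_j)^++u\,\chi_{A_{j+1}}(\dot v_j-\dot\theta_j).\tag{7}$$
Here
$$A_0=Q,\qquad A_{j+1}=\{v_j>\theta_j\}\cup\{v_j=\theta_j,\ \dot v_j>\dot\theta_j\}.$$
These sets decrease, and $\{v_j>0\}\subset A_j\subset S_j$. Unrolling (7) gives
$$\dot v_j=\chi_{A_j}\,(q_j\eta-e_j+z_j),\qquad e_j=\sum_{i<j}\dot\theta_i,\qquad z_j=\sum_{i<j}(1-u^{j-i})\,\dot\theta_i,\tag{8}$$
where $q_0=1$ and $q_{j+1}=uq_j+(v_j-\theta_j)^+$. In particular, $u^j\le q_j\le H_j$.

The accumulated threshold error $e_j$ can grow quickly. The next lemma shows that it stays bounded once it is multiplied by the volume $W_{j-1}$. Define
$$E_j=W_{j-1}e_j,\qquad w_j=\chi_{A_j}\Big(\frac{v_j}{\theta_j}-1\Big),\qquad I_j=\int w_jq_j\eta,\qquad Z_j=\int w_jz_j .$$

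**Lemma 5.** *We have*
$$E_{j+1}=\frac{|A_j|}{W_{j-1}}E_j+I_j+Z_j.\tag{9}$$
*Moreover, for $0\le j\le m$,*
$$|E_j|+\|\dot v_j\|_1\le C\|\eta\|_{(m)},\qquad |Z_j|\le W_{j-1}\sup_{A_j}|z_j|\le Cj^2\rho^j\|\eta\|_{(m)}.$$

*Proof of Lemma 5.* By (7) and (8),
$$W_j\dot\theta_j=\int w_j\dot v_j=I_j+Z_j-(W_j-|A_j|)\,e_j .$$
Adding $W_je_j$ to both sides proves (9).

Since $b_j=2\theta_ja_j$, expanding the square gives $\|w_j\|_2^2=|A_j|\le W_{j-1}$. It follows that $\|w_j\|_1\le W_{j-1}$. By Lemma 4,
$$\|w_j\|_\infty\le h_j/\theta_j=h_j\sqrt{2W_j/b_j}\le C2^{\gamma j}\sqrt{W_{j-1}} .$$
Hence, for a constant $C_1$ and all $j\le m$,
$$|I_j|\le C_1\sqrt{W_{j-1}}\,\|\eta\|_{(m)}.$$

On $A_j$ we have $1-u^{j-i}\le jh_j$. Also $\dot\theta_i=e_{i+1}-e_i$, and $W_{j-1}|e_i|\le|E_i|$ for $i\le j$. Therefore
$$|Z_j|\le W_{j-1}\sup_{A_j}|z_j|\le2j^2h_j\max_{i\le j}|E_i|.\tag{10}$$

Let $M_j=\max\{(C_1/c_1)\|\eta\|_{(m)},|E_0|,\dots,|E_j|\}$, and recall that $E_0=0$. Substituting these bounds and Lemma 4(4) into (9) gives
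$$M_{j+1}\le M_j\Big(1+c_1\big(\sqrt{W_{j-1}}-\sqrt{W_j}\big)+2j^2h_j\Big).$$
The differences of square roots are nonnegative and telescope, and $\sum_jj^2h_j\le C$. Thus $M_m\le C\|\eta\|_{(m)}$. The remaining claims follow from (8) and (10), because $|A_j|\le W_{j-1}$ and $\|\eta\|_1\le\|\eta\|_{(m)}$. □

## 5 A Plateau Lemma

Our hard densities have a wide plateau and a separate peak that rises above it by a small amount $s$. The idea is as follows. Early steps roughly halve the height of the plateau while preserving small ripples on it. For a suitable $s$ with $s^{2+\kappa}\asymp4^{-m}$, step $m$ almost removes the plateau. The remaining mass is then of order $s^{1+\kappa}\asymp2^{-(1+\gamma)m}$, so normalization magnifies the ripples by $2^{(1+\gamma)m}$.

Let $r=1/20$. Choose $x_0,x_1$ so that the closed balls $B(x_0,4r)$ and $B(x_1,4r)$ are disjoint subsets of $Q$, and put $B=B(x_1,r)$. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals one on $B(0,r)$ and vanishes outside $B(0,2r)$. Define
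$$U_0(x)=\zeta\Big(\frac{x-x_0}2\Big)\big(1-\|x-x_0\|^\alpha\big)+\zeta\Big(\frac{x-x_1}2\Big)\big(1-\operatorname{dist}(x,B)^{l+2}\big).$$
This function takes values in $[0,1]$ and has finite $C^\beta$ norm. For all $h>0$,
$$|\{x\in Q\setminus B:\ U_0(x)\ge1-h\}|\le Ch^{1/(l+2)}.\tag{11}$$

Fix $m\ge0$. We consider the densities $f=U/\int U$, where
$$U(x)=U_0(x)+\xi(x)+s\,\zeta(x-x_0)+ts\,\zeta\Big(\frac{x-x_0}{s^{1/\alpha}}\Big).\tag{12}$$
The parameters are restricted as follows.

- The ripple $\xi$ is supported in $B$, with $\int\xi=0$, $\|\xi\|_{C^\beta}\le1$ and $\|\xi\|_\infty\le2^{-m-1}$.
- The peak parameters satisfy $0\le s\le1$ and $0\le t\le s^{\beta/\alpha-1}$. The last term of (12) is omitted when $s=0$.

Since $\int U\ge|B|$, all these densities lie in $\mathcal F$ if
$$L\ge L_0:=\big(\|U_0\|_{C^\beta}+1+2\|\zeta\|_{C^\beta}\big)/|B|.$$
Let $y_0=1/\max U\in[1/3,1]$, so that $u=y_0U$. The height of the plateau after $j$ steps is $p_j=P_j(y_0)$.

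**Lemma 6.** *There is a constant $\rho_1\in(0,1)$ such that, for all densities of the form (12) and all $j\geq0$:*

1. *$|S_j\setminus B|\le C\rho_1^j$ and $p_j\le C2^{-j}$;*
2. *$v_j\le p_j\chi_{S_j}+C\|\xi\|_\infty\chi_B+Cs\chi_T$ for a set $T$ with $|T|\le Cs^\kappa$;*
3. *if $p_m>0$, then $s\le C2^{-(1-\gamma)m}$ and $y_0^{m+1}\ge c$.*

*Proof of Lemma 6.* Outside $B$ we have $U\le U_0+(1+t)s$, while $\max U\ge1+(1+t)s$. On $S_j\setminus B$, Lemma 4(1) therefore gives
$$1-U_0\le\max U-U\le3h_j .$$
The first claim follows from (11).

Jensen's inequality gives $a_j\ge\int_BP_j(u)\ge|B|p_j$. Cauchy–Schwarz gives $\theta_j\ge a_j/(2|S_j|)$. Hence
$$p_{j+1}\le(p_j-\theta_j)^+\le\tfrac12p_j(1+C\rho_1^j),$$
which completes part 1.

For part 2, inequality (2) gives $v_j\le p_j\chi_{S_j}+C(U-1)^+$. On $B$ we have $U-1=\xi$. Outside $B$, the function $(U-1)^+$ is at most $2s$ and vanishes off $T=\{\|x-x_0\|^\alpha\le2s\}$.

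For part 3 we may assume $m\ge1$. Since $p_m>0$, we have $\theta_{m-1}<p_{m-1}$. A point of $B$ where $\xi=0$ thus lies in $S_{m-1}$, which implies $h_{m-1}\ge1-y_0\ge s/3$. By Lemma 4(2) and parts 1 and 2,
$$cs^{2+\kappa}\le b_{m-1}=2\theta_{m-1}a_{m-1}\le C2^{-m}\big(2^{-m}+s^{1+\kappa}\big).$$
So either $s^{2+\kappa}\le C4^{-m}$ or $s\le C2^{-m}$. Both give the bound on $s$. Finally, $y_0\ge\exp(-2^{-m}-2s)$, so $y_0^{m+1}\ge c$. □

## A Proofs

*Proof of Lemma 1.* The path $f_t=f+t(f'-f)$, $0\le t\le 1$, stays in $\mathcal F$, and $t\mapsto R^m(f_t)$ is continuous in $L^1$. At any $t<1$, apply Lemma 5 with $u=f_t/\|f_t\|_\infty$ and $\eta=(f'-f)/\|f_t\|_\infty$. The right derivative of $R^m(f_t)=v_m/a_m$ has $L^1$ norm at most
$$2\|\dot v_m\|_1/a_m\le C2^{(1+\gamma)m}\|f'-f\|_{(m)},$$
by Lemma 4(3). The mean value inequality for right derivatives finishes the proof. □

*Proof of Lemma 2.* Put $\lambda=c_02^{-(1+\gamma)m}$, with $c_0\le1/2$ small. The ball $B$ contains $N\ge c\sigma^{-d}$ disjoint cubes $Q_k$ of side $\sigma$. Denote their centers by $o_k$.

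Fix a nonzero smooth odd function $\psi$ supported in $(-\frac12,\frac12)^d$. Set
$$\psi_k(x)=\sigma^\beta\psi\big((x-o_k)/\sigma\big),\qquad \xi_\delta=\sum_k\delta_k\psi_k .$$
After multiplying $\psi$ by a small constant, we have $\|\xi_\delta\|_{C^\beta}\le1$ and $\|\xi_\delta\|_\infty\le\sigma^\beta\le\lambda$. Define $f_\delta$ by (12) with $\xi=\xi_\delta$, $t=0$, and a value of $s$ to be chosen.

Because $\psi$ is odd, the distribution of $U$ under Lebesgue measure on $Q$ does not depend on $\delta$. Consequently $\int U$, $y_0$, $\theta_j$, $P_j$ and $a_j$ do not depend on $\delta$ either. Parts 1 and 2 follow.

At $s=0$, Lemmas 4(2) and 6(2) give
$$c2^{-m}\le\sqrt{b_m}\le p_m+C\lambda .$$
Thus $p_m\ge\lambda$ at $s=0$, provided $c_0$ is small. By continuity, there is a largest $s\in[0,1]$ with $p_m\ge\lambda$, and we choose it. Either $p_m=\lambda$, or $s=1$ and $p_m\le s^{1+\kappa}$. In both cases Lemma 6 gives
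$$a_m\le C(\lambda+s^{1+\kappa})\le C2^{-(1+\gamma)m}.$$
If $\delta_k\ne\delta_k'$, then (3) and Lemma 6(3) show that on $Q_k$,
$$|R^m(f_\delta)-R^m(f_{\delta'})|\ge\frac{P_m(y_0+y_0|\psi_k|)-P_m(y_0)}{a_m}\ge\frac{y_0^{m+1}|\psi_k|}{a_m}\ge c2^{(1+\gamma)m}|\psi_k| .$$
Integrating proves part 3. □

*Proof of Lemma 3.* For $m$ below any fixed constant, apply Lemma 2 with $\sigma^\beta=\Delta$ and $\delta'=-\delta$. We may therefore assume that $m$ is large. All $o(\cdot)$ terms below refer to $m\to\infty$ and are uniform in the other parameters.

Take $\xi=0$ in (12), and consider the mass on the plateau,
$$\pi=\int_BR^m(f)=\frac{|B|p_m}{a_m}.$$
First let $t=0$. At $s=0$ we have $v_m\le p_m$, so $\pi\ge|B|/|S_m|=1-o(1)$. At $s=1$, Lemma 6(3) forces $\pi=0$. Fix $s\in(0,1)$ with $\pi=1/2$, and now let $t$ vary. We will show that the right derivative in $t$ satisfies
$$\dot\pi\le-c2^{\gamma m}\quad\text{whenever }t<s^{\beta/\alpha-1}\text{ and }\tfrac14\le\pi\le\tfrac34 .\tag{13}$$

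Fix such a $t$. Then $p_m\asymp a_m$, and Lemma 6 gives
$$a_m/4\le\int_{B^c}v_m\le o(p_m)+Cs^{1+\kappa}.$$
Hence $a_m\le Cs^{1+\kappa}$. Combining this with Lemmas 4(3) and 6(3), we obtain
$$s\asymp2^{-(1-\gamma)m},\qquad a_m\asymp2^{-(1+\gamma)m}.$$
Increasing $t$ moves $u=y_0U$, with $y_0$ held fixed, in the direction $\eta(x)=y_0s\,\zeta((x-x_0)/s^{1/\alpha})$. This direction satisfies
$$\eta\ge0,\qquad\|\eta\|_1\asymp2^{-(1+\gamma)m},\qquad\|\eta\|_2\asymp2^{-m}.\tag{14}$$

We now estimate each term of (9). Since $p_m>0$, we have $B\subset A_j$ and $W_{j-1}\ge|B|$ for all $j\le m$. Lemma 5 gives
$$|e_j|\le C2^{-m},\qquad |Z_j|+\sup_{A_j}|z_j|\le Cj^2\rho^j2^{-m}.\tag{15}$$
For $j<m$, Lemma 4(4) gives
$$0\le |A_j|/W_{j-1}\le\rho_2:=1-c_1\sqrt{|B|}<1 .$$

On the support of $\eta$ we have $\|x-x_0\|\le2rs^{1/\alpha}\le r$. There $U\ge1+(1-(2r)^\alpha)s$, so $u\ge y_0+cs$. For $j<m$ we also have $\theta_j<p_j\le C2^{-j}$. By (3) and Lemma 6(3), on the support of $\eta$,
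$$v_j-\theta_j\ge v_j-p_j\ge cs,\qquad q_j\ge y_0^j\ge c .$$
It follows that $I_j\ge c2^js\|\eta\|_1\ge c2^j4^{-m}$ for $j<m$. Unrolling (9) and dropping the positive terms $I_j$ with $j<m-1$, we get
$$E_m\ge I_{m-1}-C2^{-m}\sum_{j<m}\rho_2^{m-1-j}j^2\rho^j\ge(c-o(1))\,2^{-m}.$$
Since $W_{m-1}\le2$, this gives $e_m\ge c2^{-m}$.

The function $\eta$ vanishes on $B$. By (8), (14), (15) and Lemma 6(1),
$$\int_B\dot v_m\le-c2^{-m},\qquad\int_{B^c}|\dot v_m|\le C\|\eta\|_1+C2^{-m}|S_m\setminus B|=o(2^{-m}).$$
Therefore
$$\dot\pi=\frac1{a_m}\Big((1-\pi)\int_B\dot v_m-\pi\int_{B^c}\dot v_m\Big)\le-c2^{\gamma m},$$
which is (13).

Since $\pi$ is continuous and $\pi(0)=1/2$, (13) implies
$$\pi(t)\le\max\{1/4,\ 1/2-c2^{\gamma m}t\}\qquad\text{for }0\le t\le s^{\beta/\alpha-1}.$$
Take $t=2^{-\gamma m}\Delta$. This value is allowed for small $c_*$, because $2^{\gamma m}s^{\beta/\alpha-1}\ge c2^{-\nu m}$. Indeed, the left side is at least one for $\beta\le2$, and it has order $2^{m(d+4-2\beta)/(d+4)}$ for $\beta>2$.

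Let $f$ and $f'$ be the densities at parameters $0$ and $t$. Then
$$\|R^m(f)-R^m(f')\|_1\ge\pi(0)-\pi(t)\ge c\Delta .$$
Their normalizing integrals lie in $[|B|,3]$ and differ by at most $Ct\|\eta\|_1$. Hence $\|f-f'\|_k\le Ct\|\eta\|_k$ for $k=1,2$, and (14) gives the two remaining bounds. □

*Proof of Proposition 1.* Let $\tau^2=k_\sigma(x',x')$, which tends to infinity, and let $g=\frac1n\sum_{X_i\in Q}\Phi_\sigma(X_i)$. Then
$$\mathbb E\|g\|_{\mathcal H_\sigma}^2\le\tau^2/n+\|f\|_\infty=o(\tau^2).$$
By the law of large numbers, $\|\bar f_{\sigma,n}-\varepsilon\Phi_\sigma(x')\|_{\mathcal H_\sigma}=o_p(\tau)$. So, uniformly in $x$,
$$2\bar f_{\sigma,n}(x)-\|\bar f_{\sigma,n}\|_{\mathcal H_\sigma}^2=2\varepsilon k_\sigma(x,x')-\varepsilon^2\tau^2+o_p(\tau^2).$$
Since $\sup_{x\in Q}k_\sigma(x,x')=o(\tau^2)$, this expression is negative on $Q$ and positive at $x'$, with probability tending to one. The first iterate is then $\Phi_\sigma(x')$. It is a fixed point because $2k_\sigma(x,x')<\tau^2$ on $Q$. □
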